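# Weight Decay Completes Low-Rank Tensors from a Nearly Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of an order-$k$ tensor of side $d$ and rank $r$ by a factorized model of arbitrary width with ordinary weight decay. Earlier exact guarantees for norm penalties need at least $d^{3/2}$ entries. We show that $\tilde O(d)$ entries suffice for weight decay when the rank is fixed. This holds for every incoherent orthogonal tensor, and for incoherent tensors of bounded multilinear rank with almost any core. For random orthogonal tensors of growing rank, adding a cap on the weights gives the near-optimal count $\tilde O(rd)$. For Gaussian rank-one measurements, $\tilde O(rd)$ suffices without a cap. The exponent two in the penalty is critical: an exponent $q\in(2,k]$ requires order $d^{q/2}$ entries, and $q=k$ gives the tensor nuclear norm.

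## 1 INTRODUCTION

Factorized models are usually given more components than the data require and are kept in check by weight decay. For matrices this practice is well understood. The penalty is equivalent to the nuclear norm, which recovers an incoherent $d\times d$ matrix of rank $r$ from $\tilde O(rd)$ random entries (Candès and Recht, 2009; Gross, 2011). A rank-$r$ tensor of order $k\ge3$ also has $O(rd)$ parameters. Yet, to our knowledge, every exact completion guarantee for a norm penalty needs at least $d^{3/2}$ entries, and none covers weight decay at unrestricted width. We ask whether weight decay can complete a tensor from a number of entries nearly linear in $d$.

**Related work.** For $k=3$, Yuan and Zhang (2016) proved exact completion by the tensor nuclear norm from $\tilde O(\sqrt r\,d^{3/2}+r^2d)$ entries. A norm with built-in incoherence constraints gives $\tilde O(r^{(k-1)/2}d^{3/2}+r^{k-1}d)$ for all $k$ (Yuan and Zhang, 2017). Both results cover general tensors of low multilinear rank. Efficient algorithms for $k=3$ use $\tilde O(r^5d^{3/2})$ entries (Jain and Oh, 2014) or $\tilde O(rd^{3/2})$ entries (Potechin and Steurer, 2017) for orthogonal components. Kivva and Potechin (2020) obtain the latter count for random components. Barak and Moitra (2016) give evidence that efficient algorithms cannot go below $d^{3/2}$.

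Two kinds of results are nearly linear in $d$. Ghadermarzy et al. (2019) obtain approximate recovery from $r^{O(k)}d$ entries under constraints of max-norm type. Hamaguchi and Tanigawa (2024) show that $O(d\log d)$ entries identify a generic tensor of fixed rank among tensors of that rank.

Weight decay induces a non-convex $\ell_{2/k}$ penalty on the sizes of the components (Bazerque et al., 2013). This non-convexity has been cited as a reason to replace it (Lacroix et al., 2018). Fan et al. (2023) prove error bounds for penalties of this type.

**Paper contributions.** We answer the question affirmatively, at every sufficiently large width. With a cap on the weights we also obtain the optimal dependence on the rank. We then show that no exponent in $(2,k]$ admits a nearly linear guarantee.

The proof bounds the penalty from below by linear functionals of the prediction error, and estimates these functionals from the sample one unit at a time. Such suprema over a single unit, called polars, are used by Haeffele and Vidal (2017), and their empirical and population versions are compared by Tadipatri et al. (2025). Those works match the degree of the penalty to that of the model. In completion, the comparison is spoiled by units with very large coordinates. We show that, for the quadratic penalty, deleting the affected slices saves more than it costs.

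Our results concern global minimizers and noiseless data. We do not claim an efficient algorithm.

**Outline.** Section 2 defines the estimator. Section 3 gives the deterministic lower bound, and Section 4 gives the master theorem and a converse. Section 5 contains the applications. All proofs are in the appendices.

**Notation.** The sample size is $n$, and $L=\log n$. The constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $k$ and on the condition parameter $\kappa$ defined below. The symbol $\tilde O$ hides such constants and logarithmic factors.

## 2 PROBLEM FORMULATION

Fix $k\ge3$. Vectors are functions on $[d]$, and tensors are functions on $[d]^k$. Inner products are normalized: $\langle f,g\rangle=\mathbb E[fg]$, where $\mathbb E$ is the uniform average. We write $\|\cdot\|$ for the resulting norm and
$$\|f\|_{\rm sp}=\sup_{\|v^m\|\le1}\langle f,v^1\otimes\dots\otimes v^k\rangle .$$

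A model of width $R$ has parameters $W=(w_i^m)_{i\le R,\,m\le k}$. Its prediction and its penalty are
$$f_W=\sum_{i=1}^R w_i^1\otimes\dots\otimes w_i^k,\qquad \|W\|^2=\sum_{i,m}\|w_i^m\|^2 .$$
Each summand is a *unit*. We observe a tensor $T$ at independent uniform positions $x^{(1)},\dots,x^{(n)}$, and write $\hat{\mathbb E}$ for the average over them. The estimator is
$$\min_W\|W\|^2\quad\text{subject to}\quad f_W(x^{(t)})=T(x^{(t)})\ \ (t\le n),\quad \|w_i^m\|\le\beta_0,\quad\|w_i^m\|_\infty\le h_0. \tag{P}$$
*Plain weight decay* is the case $\beta_0=h_0=\infty$. It uses no information about $T$ beyond the observations.

## 3 LINEAR BOUNDS FOR WEIGHT DECAY

We first relate the penalty to the distance from the true parameters.

**Assumption 1 (Orthogonal teacher).** For each $m$, the vectors $u_1^m,\dots,u_r^m$ are orthonormal, and
$$T=\sum_{j=1}^r s_j^kA_j,\qquad A_j=u_j^1\otimes\dots\otimes u_j^k,\qquad 1\le s_j\le\kappa .$$

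The lower bound on $s_j$ only fixes the scale. Let $W^*=(s_ju_j^m)$. A *copy* of $W^*$ is obtained by adding zero units, permuting units, and changing an even number of signs within each unit.

Define
$$Q=2\sum_j s_j^{2-k}A_j .$$
A *test* is a tensor of the form
$$G=\sum_j\alpha_j\,u^1_{\tau(j)}\otimes u_j^2\otimes\dots\otimes u_j^k,$$
where $\alpha\in[-1,1]^r$ and $\tau$ is a permutation of $[r]$. Every test satisfies $\|G\|^2=\sum_j\alpha_j^2$ and $\|G\|_{\rm sp}\le1$.

**Theorem 1 (Linear lower bound).** *Under Assumption 1, let $W$ have any width, append $r$ zero units to it, and put $H=f_W-T$. There are a copy $W^\circ$ of $W^*$ and tests $G_1,G_2$ such that*
$$c\big(\|W-W^\circ\|^2+\|G_1\|^2+\|G_2\|^2\big)\le\|W\|^2-\|W^*\|^2-\langle Q,H\rangle+C\langle G_1+G_2,H\rangle .$$

The tensor $Q$ plays the role of a subgradient. The tests correct for non-convexity: $G_1$ detects components of the wrong size, and $G_2$ detects components that share a unit.

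## 4 STATISTICAL BOUNDS

To estimate these functionals from entries, we need them to be spread out. Let $\mu=\max_{j,m}\|u_j^m\|_\infty\in[1,\sqrt d]$ be the usual incoherence.

**Assumption 2 (Spread).** We have $\|Q\|_\infty\le\nu$. For every test $G$ there is a set $J\subset[d]$ with $|J|\le n_0$ such that $|G(x)|\le\nu$ whenever $x_1\notin J$.

This always holds with $(\nu,n_0)=(2\mu^kr,0)$. For random factors we will obtain $\nu=\tilde O(\sqrt r)$.

**Theorem 2 (Master Theorem).** *Under Assumptions 1 and 2, let $\beta_0\in[\kappa,\infty]$ and $h_0\in[\kappa\mu,\infty]$. Put*
$$\beta=\min\{\beta_0,h_0,\kappa\sqrt r\},\qquad h=\min\{h_0,\kappa\mu\sqrt r\}.$$
*Suppose that*
$$n\ge C\mu^{2k}L^{2k+3}\,d\,\big(\nu^2\beta^{2k-4}+\nu h^{k-2}\big),\qquad n_0\mu^2\beta^{2k-4}\le cd. \tag{1}$$
*Then, with probability at least $1-1/n$, for all widths $R\ge r$ the minimizers of (P) are exactly the copies of $W^*$.*

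**Remarks.** The width does not appear in (1), and both $\beta$ and $h$ are finite for plain weight decay. The conclusion identifies the individual components and shows that all surplus units vanish.

Larger exponents fail because they make memorization too cheap.

**Theorem 3 (Larger exponents).** *Under Assumption 1, replace the objective of (P) by $\sum_{i,m}\|w_i^m\|^q$, where $2\le q\le k$. Let $R\ge n$, $\beta_0\ge\kappa$ and $h_0=\infty$. If*
$$n\le c\,r^{1-q/(2k)}d^{q/2},$$
*then with probability at least $0.9$ every minimizer satisfies $\|f_W-T\|^2\ge\|T\|^2/2$.*

In particular, the nuclear norm ($q=k$) needs order $\sqrt r\,d^{k/2}$ entries.

## 5 APPLICATIONS

Table 1 summarizes the consequences for completion.

*Table 1: Entries sufficient for exact recovery, omitting logarithms, incoherence and conditioning. The permitted ranges of $r$ are given below.*

| Tensor | Weight decay | This paper | Earlier bound for a norm penalty |
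|---|---|---|---|
| Random orthogonal, $k=3$ | norm cap | $rd$ | $\min\{rd^{3/2},\ \sqrt r\,d^{3/2}+r^2d\}$ |
| Random orthogonal | entry cap | $rd$ | $r^{(k-1)/2}d^{3/2}+r^{k-1}d$ |
| Random orthogonal | plain | $r^{k-1}d$ | $r^{(k-1)/2}d^{3/2}+r^{k-1}d$ |
| Any orthogonal | plain | $r^kd$ | $r^{(k-1)/2}d^{3/2}+r^{k-1}d$ |
| Almost any fixed core | plain | $d$ | $d^{3/2}$ |

**Orthogonal tensors.** Substituting $(\nu,n_0)=(2\mu^kr,0)$ in Theorem 2 gives a guarantee that needs no randomness in $T$.

**Corollary 1.** *Under Assumption 1, suppose $n\ge C\mu^{4k}r^kdL^{2k+3}$. With probability at least $1-1/n$, for all $R\ge r$ the minimizers of plain weight decay are the copies of $W^*$.*

**Random orthogonal tensors.** Now draw the $k$ orthonormal frames independently and uniformly, as in the random orthogonal model of Candès and Recht (2009).

**Corollary 2.** *Fix $s_1,\dots,s_r\in[1,\kappa]$. With probability at least $1-2/d$, the conclusion of Theorem 2 holds in each of the following cases.*

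1. *For plain weight decay, $\tilde O(r^{k-1}d)$ entries suffice if $r^{k-1}\le cd/\log d$.*
2. *With the norm cap $\beta_0=\kappa$, $\tilde O(r^{(k-1)/2}d)$ entries suffice if $r\le cd/\log d$.*
3. *With the entry cap $h_0=C\sqrt{\log d}$, $\tilde O(rd)$ entries suffice if $r\le cd/(\log d)^{k-1}$.*

**Remarks.** The model has order $rd$ degrees of freedom. Case 3 matches this count up to logarithms for every $k$, and so does case 2 for $k=3$.

**General low-rank tensors.** Linear dependence on $d$ does not require orthogonal components.

**Theorem 4.** *Fix $r$. For Lebesgue-almost every core $S\in(\mathbb R^r)^{\otimes k}$ there is a constant $C_S$ with the following property. Let*
$$T=\sum_{j_1,\dots,j_k}S_{j_1\dots j_k}\,u^1_{j_1}\otimes\dots\otimes u^k_{j_k},$$
*with orthonormal frames of incoherence $\mu$. If $n\ge C_S\mu^{4k}dL^{2k+3}$, then with probability at least $1-1/n$, for all $R\ge r^k$, every minimizer of plain weight decay satisfies $f_W=T$.*

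**Multilinear networks.** Finally, let the input be $x=(x_1,\dots,x_k)$ with independent $x_m\sim\mathcal N(0,I_d)$. Identify $w\in\mathbb R^d$ with the function $w(x_m)=w^\top x_m$, so that $\|w\|$ is the Euclidean norm and $f_W(x)=\sum_i\prod_m(w_i^m)^\top x_m$.

**Theorem 5.** *In this model, suppose $n\ge CrdL^{k+1}$. With probability at least $1-1/n$, for all $T$ satisfying Assumption 1 and all $R\ge r$, the minimizers of plain weight decay are the copies of $W^*$.*

## 6 CONCLUSIONS

Ordinary weight decay completes low-rank tensors exactly from a number of entries nearly linear in the dimension, which the nuclear norm cannot do. Our bounds are also nearly linear in the rank for capped weights and for Gaussian inputs. We have not determined whether plain weight decay attains $\tilde O(rd)$ in completion, and we leave noisy observations open.

# Supplementary Materials

## A LINEAR BOUNDS FOR WEIGHT DECAY

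We begin with a single component. For $z\in\mathbb R^{R\times k}$, with the Frobenius norm, let $p(z)=\sum_i\prod_mz_{im}$. For $t\ge0$, let $\mathcal M_t$ be the set of matrices in which one row has entries $\pm t$ with product $t^k$ and all other rows vanish.

**Lemma 1.** *If $t=\max\{p(z),0\}^{1/k}$, then $\|z\|^2-kt^2\ge\operatorname{dist}(z,\mathcal M_t)^2/12$.*

*Proof.* Assume $z\ne0$. Put $\rho^2=\|z\|^2/k$ and $b_i=\max\{\prod_mz_{im},0\}^{1/k}$, and order the rows so that $b_1$ is largest. The AM–GM inequality gives $\sum_ib_i^2\le\rho^2$, so
$$t^k\le\sum_ib_i^k\le b_1^{k-2}\rho^2.$$
Hence $t\le\rho$ and $b_1/\rho\ge(t/\rho)^{k/(k-2)}\ge(t/\rho)^3$. With $\Delta=\rho^2-t^2$, this yields $\rho^2-b_1^2\le3\Delta$.

AM–GM also gives $\sum_m|z_{1m}|\ge kb_1$. Therefore
$$\operatorname{dist}(z,\mathcal M_{b_1})^2\le\|z\|^2-2b_1\sum_m|z_{1m}|+kb_1^2\le k(\rho^2-b_1^2)\le3k\Delta .$$
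Both $b_1^2$ and $t^2$ lie in $[\rho^2-3\Delta,\rho^2]$, so $(b_1-t)^2\le3\Delta$. Thus $\operatorname{dist}(z,\mathcal M_t)\le2\sqrt{3k\Delta}$. ∎

*Proof of Theorem 1.* Using the original units, define
$$z_j=(\langle w_i^m,u_j^m\rangle)_{i,m},\qquad e_j=\operatorname{dist}(z_j,\mathcal M_{s_j}),\qquad \xi_j=\langle H,A_j\rangle=p(z_j)-s_j^k .$$
Let $W^\perp$ consist of the components of the $w_i^m$ orthogonal to the frames. Then $\|W\|^2=\sum_j\|z_j\|^2+\|W^\perp\|^2$.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and put $\omega(\xi)=\xi\operatorname{clip}(\xi)=\min\{|\xi|,\xi^2\}$.

**Sizes of the components.** Put $t_j=\max\{s_j^k+\xi_j,0\}^{1/k}$. We have
$$(t_j-s_j)^2+\big|k(t_j^2-s_j^2)-2s_j^{2-k}\xi_j\big|\le C\omega(\xi_j).$$
For $|\xi_j|\le1/2$ this is Taylor's theorem. Otherwise the left side is at most $C|\xi_j|$. Since $e_j\le\operatorname{dist}(z_j,\mathcal M_{t_j})+\sqrt k\,|t_j-s_j|$, Lemma 1 gives
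$$\|z_j\|^2-ks_j^2\ge e_j^2/24+2s_j^{2-k}\xi_j-C\omega(\xi_j).$$
Define $G_1=\sum_j\operatorname{clip}(\xi_j)A_j$ and $\Delta=\sum_je_j^2+\|W^\perp\|^2$. Summing over $j$,
$$\Delta/24\le\|W\|^2-\|W^*\|^2-\langle Q,H\rangle+C\langle G_1,H\rangle. \tag{2}$$
The function $p$ is a multilinear form of norm one in the columns of $z$. It is therefore Lipschitz on bounded sets, uniformly in $R$. Consequently $|\operatorname{clip}(\xi_j)|\le Ce_j$, and $\|G_1\|^2\le C\Delta$.

**Shared units.** Choose a point of $\mathcal M_{s_j}$ nearest to $z_j$, and let $\pi(j)$ be its nonzero row. Let $U$ be the set of $j$ for which $\pi(j)=\pi(j')$ for some $j'\ne j$. Choose a permutation $\tau$ that cycles through each fiber of $\pi$. It has no fixed point in $U$.

For $j\in U$, put
$$B_j=u^1_{\tau(j)}\otimes u_j^2\otimes\dots\otimes u_j^k,\qquad \xi_j'=\langle H,B_j\rangle .$$
Since $\langle T,B_j\rangle=0$, we have $\xi_j'=p(z')$, where $z'$ is $z_j$ with its first column replaced by that of $z_{\tau(j)}$. The matrix $z'$ is within $e_j+e_{\tau(j)}$ of a one-row matrix whose entries have absolute values in $[1,\kappa]$. Hence $|\xi_j'|\ge1/2$ unless $e_j+e_{\tau(j)}\ge c$. The test $G_2=\sum_{j\in U}\operatorname{clip}(\xi_j')B_j$ therefore satisfies
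$$\|G_2\|^2\le|U|\le4\langle G_2,H\rangle+C\Delta. \tag{3}$$

**The copy.** Give component $j$ the signs of its chosen nearest point. Form $W^\flat$ by adding the factors of each component $j$ into unit $\pi(j)$. Then $\|W-W^\flat\|^2=\Delta$.

Form $W^\circ$ from $W^\flat$ by moving each $j\in U$ to its own appended unit. This is a copy of $W^*$, and $\|W^\flat-W^\circ\|^2\le2k\kappa^2|U|$. Thus
$$\|W-W^\circ\|^2+\|G_1\|^2+\|G_2\|^2\le C(\Delta+|U|).$$
The theorem follows from (2) and (3), because $\langle G_1,H\rangle$ and $\langle G_2,H\rangle$ are nonnegative. ∎

## B STATISTICAL BOUNDS

### B.1 Concentration of the Polar

A *remainder term of size $(\ell,h)$* is a tensor
$$a(x)=\prod_{m\in I}v^m(x_m)\prod_{m\notin I}u^m_{j_m}(x_m),$$
where $p=|I|\ge2$, $\|v^m\|\le\ell$ and $\|v^m\|_\infty\le h$. Put $\theta=\sqrt{dL/n}$ and
$$\operatorname{err}(a)=\mu^kL^{k+1}\big(\theta\ell^p+\theta^2\ell^2h^{p-2}\big).$$
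The second term is quadratic in $\ell$, like the penalty. The next proof counts samples in boxes, in the manner of Friedman, Kahn and Szemerédi (1989) and Jain and Oh (2014).

**Lemma 2.** *Let $\mathcal F$ be a fixed family of tensors with entries bounded by $\nu$. Suppose it has a sup-norm $(\nu/n)$-net of log-cardinality $O(dL)$. Let $\hat{\mathbb E}_N$ average over $N$ independent entries, where $\max\{d,cn/L\}\le N\le n$. With probability at least $1-n^{-4}$, all $g\in\mathcal F$ and all remainder terms $a$ satisfy*
$$|(\hat{\mathbb E}_N-\mathbb E)[ga]|\le C\nu\operatorname{err}(a).$$

*Proof.* Absorb the factors $u^m_{j_m}$ into $g$. This multiplies the bound on $g$ by at most $\mu^k$ and the size of the net by at most $(r+1)^k$. After rescaling, assume $|g|\le1$.

**Boxes.** Consider a nonempty box $\mathcal B$ that restricts the coordinates in $I$ to sets of sizes $b_1\le\dots\le b_p$. Define
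$$E_0=N,\qquad E_j=E_{j-1}b_j/d,\qquad \delta=N\,|(\hat{\mathbb E}_N-\mathbb E)[g1_{\mathcal B}]| .$$
Thus $E_j$ is the expected number of samples that meet the first $j$ restrictions.

There are at most $\exp(CbL)$ boxes whose restricted sides all have size at most $b$. By Chernoff's inequality and a union bound, the number of samples meeting the first $j$ restrictions is at most $C(E_j+b_jL)$, for all boxes simultaneously. Hence
$$\delta\le C(E_j+b_jL)\qquad(1\le j\le p). \tag{4}$$
There are at most $\exp(Cd)$ boxes in total. Bernstein's inequality and a union bound over boxes and the net also give
$$\delta\le C\big(\sqrt{E_pdL}+dL\big). \tag{5}$$
Both bounds hold with the stated probability. Since $E_j$ is nonincreasing, there are four cases.

- If $E_p\ge d$, then (5) gives $\delta\le CL\sqrt{E_pd}$.
- If $E_p<d\le E_{p-1}$, then $b_p\le E_p$. So (4) gives $\delta\le CLE_p\le CL\sqrt{E_pd}$.
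- If $E_{p-1}<d\le E_{p-2}$, then (4) with $j=p-1$ and $j=p$ gives $\delta\le CL\min\{E_{p-1},b_p\}\le CL\sqrt{E_pd}$.
- If $E_{p-2}<d$, then (4) with $j=p-1$ gives $\delta\le CLb_{p-1}\le CL\sqrt{b_{p-1}b_p}$.

Write $\phi_m=b_m/d$ and use $d/N\le C\theta^2$. In all cases,
$$\frac\delta N\le CL\Big(\theta\prod_m\sqrt{\phi_m}+\theta^2\sum_{m<m'}\sqrt{\phi_m\phi_{m'}}\Big). \tag{6}$$

**General factors.** Write $v^m=\int_0^h(1\{v^m>t\}-1\{v^m<-t\})\,dt$. The fraction $\phi_m(t)$ of coordinates with $|v^m|>t$ is at most $\min\{1,\ell^2/t^2\}$, and it vanishes for $t\ge\ell\sqrt d$. Therefore $\int_0^h\sqrt{\phi_m(t)}\,dt\le C\ell L$. Integrating (6) over $[0,h]^p$ and summing over the $2^p$ sign patterns proves the lemma. ∎

### B.2 An Exact Certificate

For a mode $m$, a coordinate $y\in[d]$ and a multi-index $\mathbf j=(j_l)_{l\ne m}$, define the unit vector
$$e_{m,\mathbf j,y}(x)=\sqrt d\;1\{x_m=y\}\prod_{l\ne m}u^l_{j_l}(x_l).$$
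Let $\mathcal T_m$ be the span of these vectors for a fixed $m$, and let $\mathcal T=\sum_m\mathcal T_m$. We use two versions of this space.

- The *small space* uses only the $r'=r$ constant multi-indices. For it, $\mathcal T_0$ denotes the span of the $A_j$.
- The *large space* uses all $r'=r^{k-1}$ multi-indices. For it, $\mathcal T_0$ denotes the span of all $u^1_{j_1}\otimes\dots\otimes u^k_{j_k}$, and constants may depend on $r$.

In both versions $\mathcal T_0\subset\mathcal T_m$, and the spaces $\mathcal T_m\ominus\mathcal T_0$ are mutually orthogonal. For the small space this uses $k\ge3$. The orthogonal projections therefore satisfy $P=\sum_mP_m-(k-1)P_0$. In particular, the reproducing kernel $\mathcal K$ of $\mathcal T$ obeys
$$|\mathcal K(x,x')|\le\max_x\mathcal K(x,x)\le\Gamma:=k\mu^{2k}r'd .$$

Applying Cauchy–Schwarz in two of the modes $l\ne m$ gives, for arbitrary vectors $v_j$,
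$$\Big\|\sum_jv_j(x_m)\prod_{l\ne m}u_j^l(x_l)\Big\|_{\rm sp}\le\max_j\|v_j\|. \tag{7}$$
Every $f\in\mathcal T$ thus satisfies
$$\|f\|_{\rm sp}\le C\sqrt d\,\max_{m,\mathbf j,y}|\langle f,e_{m,\mathbf j,y}\rangle|. \tag{8}$$
For the small space, apply (7) to each $P_mf$ and to $P_0f$. For the large space, use $\|f\|_{\rm sp}^2\le\|f\|^2\le\sum_m\|P_mf\|^2$.

Evaluation at a random entry is an isotropic random vector in $\mathcal T$ with squared norm at most $\Gamma$. By the matrix Chernoff inequality (Tropp, 2012), if $N\ge C\varepsilon^{-2}\Gamma L$, then with probability at least $1-n^{-4}$,
$$|(\hat{\mathbb E}_N-\mathbb E)[fg]|\le\varepsilon\|f\|\|g\|\qquad\text{for all }f,g\in\mathcal T. \tag{9}$$

**Lemma 3.** *Fix $g_0\in\mathcal T$ with $\|g_0\|_\infty\le\nu$, and suppose $n\ge C\Gamma L^2$. With probability at least $1-n^{-2}$ there is a linear functional $Y$, depending only on values at the sampled positions, such that*

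- *$Y(f)=\langle g_0,f\rangle$ for every $f\in\mathcal T$;*
- *$|Y(a)-\langle g_0,a\rangle|\le C\nu\operatorname{err}(a)$ for every remainder term $a$.*

*Proof.* We use the golfing scheme of Gross (2011). Let $B=\lceil(k+2)\log_2n\rceil$. Split the sample into $B+1$ batches of size $N=\lfloor n/(B+1)\rfloor$, with averages $\hat{\mathbb E}_1,\dots,\hat{\mathbb E}_{B+1}$. For $1\le b\le B$, define $g_b\in\mathcal T$ by
$$\langle g_b,f\rangle=(\mathbb E-\hat{\mathbb E}_b)[g_{b-1}f]\qquad(f\in\mathcal T).$$

Condition on the earlier batches and apply Bernstein's inequality to two families of $f$. The functions $f=\mathcal K(\cdot,x)$ have second moment and sup norm at most $\Gamma$. They give $\|g_b\|_\infty\le\|g_{b-1}\|_\infty/2$.

The functions $f=e_{m,\mathbf j,y}$ have second moment one and sup norm at most $\mu^k\sqrt d$. They give $|\langle g_b,e_{m,\mathbf j,y}\rangle|\le C\|g_{b-1}\|_\infty\sqrt{L/N}$. Each step fails with probability at most $n^{-4}$. By (8),
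$$\|g_b\|_\infty\le2^{-b}\nu,\qquad\|g_b\|_{\rm sp}\le C2^{-b}\nu\theta\sqrt L\qquad(b\ge1). \tag{10}$$

Apply (9) to the last batch with $\varepsilon=1/2$. There is then $\tilde g\in\mathcal T$ with $\|\tilde g\|\le2\|g_B\|$ and $\hat{\mathbb E}_{B+1}[\tilde gf]=\langle g_B,f\rangle$ on $\mathcal T$. Set
$$Y(f)=\sum_{b=1}^B\hat{\mathbb E}_b[g_{b-1}f]+\hat{\mathbb E}_{B+1}[\tilde gf].$$
On $\mathcal T$ this telescopes to $\langle g_0,f\rangle$. For a remainder term,
$$Y(a)-\langle g_0,a\rangle=\sum_{b=1}^B(\hat{\mathbb E}_b-\mathbb E)[g_{b-1}a]+\sum_{b=1}^{B-1}\langle g_b,a\rangle+\hat{\mathbb E}_{B+1}[\tilde ga].$$
Lemma 2, applied conditionally to each singleton $\{g_{b-1}\}$, bounds the first sum by $C\nu\operatorname{err}(a)$. By (10), the second is at most $C\nu\theta\sqrt L\,\ell^p$ in absolute value. The last term is at most $d^k\|\tilde g\|\|a\|\le2^{1-B}d^k\nu\ell^p\le\nu\theta\ell^p$ in absolute value. A union bound over the $O(L)$ events completes the proof. ∎

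### B.3 Proof of Theorem 2

We use the small space. Let $K\ge k$ and $\varepsilon\in(0,1)$ be constants to be fixed at the end. The constants in (1) are chosen after them. Since $\nu^2\ge\|Q\|^2\ge cr$, condition (1) implies the hypotheses of (9) and Lemma 3.

**Step 1: Expansion around a copy.** Call $V$ *admissible* if its factors have norm at most $K\beta$ and entries bounded by $Kh$. Let $V^\circ$ be any copy of $W^*$ of the same width. Put $D_V=\|V-V^\circ\|^2$ and $H_V=f_V-T$.

Expand each unit in the differences $\delta_i^m=v_i^m-v_i^{\circ m}$. This gives $H_V=X+Z$, where the first-order part satisfies $X\in\mathcal T$ and $\|X\|\le C\sqrt{D_V}$.

Unit $i$ contributes at most $2^k$ terms to $Z$. Each is a remainder term of size $(\ell_i,2Kh)$ times a coefficient bounded by $\kappa^k$. Here $\ell_i=\max_m\|\delta_i^m\|\le2K\beta$ and $\sum_i\ell_i^2\le D_V$. Summing over these terms gives
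$$\nu\sum_a\operatorname{err}(a)\le C_K\,\nu\mu^kL^{k+1}\big(\theta\beta^{k-2}+\theta^2h^{k-2}\big)D_V. \tag{11}$$
By (1), the coefficient of $D_V$ can be made arbitrarily small. The same expansion shows that every tensor $F$ satisfies
$$|\langle F,Z\rangle|\le C\|F\|_{\rm sp}\,(1+\max_i\ell_i)^{k-2}D_V. \tag{12}$$

**Step 2: Estimating the functionals.** Apply Lemma 3 with $g_0=Q$. Since $Y$ is exact on $X$, (11) gives
$$|Y(H_V)-\langle Q,H_V\rangle|\le\varepsilon D_V. \tag{13}$$

For a test $G$, take $J$ from Assumption 2 and put $g=G\,1\{x_1\notin J\}$. Then $g\in\mathcal T_1$, $\|g\|\le\|G\|$ and $\|g\|_\infty\le\nu$. The family of all such $g$ has the net required by Lemma 2: enumerate $J$ and $\tau$, and round $\alpha$ to a grid of spacing $n^{-C}$.

Put $\zeta=\mu\sqrt{n_0/d}$. Orthogonality and (7) give $\|G-g\|\le\zeta\|G\|$ and $\|G-g\|_{\rm sp}\le\zeta$. Now write
$$\hat{\mathbb E}[gH_V]-\langle G,H_V\rangle=(\hat{\mathbb E}-\mathbb E)[gX]+(\hat{\mathbb E}-\mathbb E)[gZ]-\langle G-g,X\rangle-\langle G-g,Z\rangle .$$
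Bound the first term by (9), the second by Lemma 2 and (11), the third by Cauchy–Schwarz, and the fourth by (12). The second condition in (1) makes $\zeta\beta^{k-2}$ arbitrarily small. We obtain
$$|\hat{\mathbb E}[gH_V]-\langle G,H_V\rangle|\le\varepsilon\big(D_V+\|G\|^2\big). \tag{14}$$
With probability at least $1-1/n$, (13) and (14) hold simultaneously for all admissible $V$, all copies and all tests. We work on this event.

**Step 3: Deleting heavy slices.** Copies of $W^*$ are feasible for (P). It therefore suffices to show that every feasible $W$ with $\|W\|\le\|W^*\|$ is a copy. Define
$$J_m=\Big\{y:\sum_iw_i^m(y)^2>K\mu^2r\Big\},\qquad \eta=\frac1d\sum_m|J_m| .$$
Obtain $V$ from $W$, and $V^*$ from $W^*$, by setting the mode-$m$ coordinates in $J_m$ to zero.

Both are admissible, since $\|W\|\le\kappa\sqrt{kr}$ and the entries of $V$ are at most $\mu\sqrt{Kr}$ in absolute value. Moreover,
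$$\|V\|^2\le\|W^*\|^2-K\mu^2r\eta,\qquad D^*:=\|V^*-W^*\|^2\le\kappa^2\mu^2r\eta. \tag{15}$$
The deletion multiplies $f_W$ and $T$ by the same indicator. Hence $H=f_V-T$ and $H^*=f_{V^*}-T$ agree on the sample.

Direct computation gives
$$\langle Q,H^*\rangle=2\sum_js_j^2\Big(\prod_m\big(1-\|u_j^m1_{J_m}\|^2\big)-1\Big)+2\sum_{j\ne l}s_j^{2-k}s_l^k\prod_m\big(-\langle u_j^m,u_l^m1_{J_m}\rangle\big).$$
The first sum is at least $-2D^*$. In the second, sum over $j$ using Cauchy–Schwarz and Bessel's inequality in modes 1 and 2. Its absolute value is at most $C\sum_l\|u_l^11_{J_1}\|\|u_l^21_{J_2}\|\le CD^*$.

The factor differences between $V^*$ and $W^*$ have norm at most $\kappa$. Using Step 1 and (12) for the tests, we conclude that
$$-\langle Q,H^*\rangle\le CD^*,\qquad\langle G,H^*\rangle\le C\|G\|\sqrt{D^*}+CD^*. \tag{16}$$
These constants do not depend on $K$ or $\varepsilon$.

**Step 4: Closing the inequality.** Apply Theorem 1 to $V$, and put
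$$M=\|V-V^\circ\|^2+\|G_1\|^2+\|G_2\|^2.$$
The functionals $Y$ and $\hat{\mathbb E}[g\,\cdot\,]$ take the same values on $H$ and $H^*$. Applying (13) and (14) to both $V$ and $V^*$, and then (16), gives
$$-\langle Q,H\rangle\le CD^*+\varepsilon(M+D^*),\qquad \langle G_i,H\rangle\le C\sqrt{MD^*}+CD^*+2\varepsilon(M+D^*).$$
Theorem 1 and (15) now yield
$$cM\le-K\mu^2r\eta+C_1\big(\varepsilon M+\sqrt{MD^*}+D^*\big),$$
where $c$ and $C_1$ are independent of $K$ and $\varepsilon$.

Choose $\varepsilon\le c/(4C_1)$ and use $C_1\sqrt{MD^*}\le cM/4+C_1^2D^*/c$. By (15),
$$cM/2\le-(K-C_2)\mu^2r\eta,$$
with $C_2$ independent of $K$. Taking $K>C_2$ forces $\eta=0$ and $M=0$. Thus $W=V=V^\circ$. ∎

### B.4 Proof of Theorem 3

For each distinct observed position $x$, use one unit with factors $\pm|T(x)|^{1/k}1_{\{x_m\}}$. With suitable signs, these units interpolate the data. Their factors have norm $|T(x)|^{1/k}/\sqrt d\le\kappa$, because $|T(x)|\le d^{k/2}\|T\|_{\rm sp}\le d^{k/2}\kappa^k$.

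By Jensen's inequality, the expected penalty is at most
$$knd^{-q/2}\|T\|^{q/k}\le k\kappa^qnd^{-q/2}r^{q/(2k)}\le k\kappa^qcr .$$
With probability at least $0.9$, every minimizer therefore has penalty at most $10k\kappa^qcr$.

For any $W$, subadditivity of $t^{q/k}$, AM–GM and $q\ge2$ give
$$\sum_j|\langle f_W,A_j\rangle|^{q/k}\le\frac1k\sum_{i,j,m}|\langle w_i^m,u_j^m\rangle|^q\le\frac1k\sum_{i,m}\|w_i^m\|^q .$$
So a minimizer has $|\langle f_W,A_j\rangle|\ge0.1$ for at most $100\kappa^qcr$ indices $j$. Every other index contributes at least $0.81s_j^{2k}$ to $\|f_W-T\|^2$. A small enough $c$ proves the claim. ∎

## C APPLICATIONS

### C.1 Proof of Corollary 2

We use concentration on the orthogonal group (Meckes, 2019) in the following form. For a uniform frame with $r<d$ and a fixed array $M$,
$$\mathbb P\Big(\Big|\sum_{y,j}M_{yj}u_j(y)\Big|>t\Big)\le C\exp\Big(-ct^2\Big/\sum_{y,j}M_{yj}^2\Big). \tag{17}$$
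A union bound gives $\mu\le\bar\mu:=C\sqrt{\log d}$ with probability at least $1-1/(3d)$.

Condition on modes $2,\dots,k$, assuming that their entries obey this bound. Put $\nu=C'\bar\mu^k\sqrt r$ for a large constant $C'$. Applying (17) to each entry gives $\|Q\|_\infty\le\nu$ with probability at least $1-1/(3d)$.

Now fix a test $G$, a set of $r$ positions with distinct first coordinates, and a sign for each position. The signed sum of $G$ over these positions is linear in the first frame. Its squared coefficients sum to at most $\bar\mu^{2k-2}r^2$. By (17), it exceeds $r\nu/2$ with probability at most $C\exp(-cC'^2r\log d)$.

Restrict $\alpha$ to a grid of spacing $1/r$. There are $\exp(O(r\log d))$ choices of test, positions and signs. So, with probability at least $1-1/(3d)$, no grid test exceeds $\nu/2$ in absolute value on $r$ different slices. Rounding $\alpha$ changes each entry by at most $\bar\mu^k\le\nu/2$.

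Assumption 2 therefore holds with this $\nu$ and $n_0=r$. Substitution in (1) gives the three cases. ∎

### C.2 Proof of Theorem 4

In this proof constants may depend on $S$.

**The cost of a core.** Let $\Omega(S)$ be the least value of $\|V\|^2$ over factorizations of $S$ with factors in Euclidean $\mathbb R^r$. Balancing the factors shows that $\Omega(S)$ is the infimum of $k\sum_i|\lambda_i|^{2/k}$, where the $\lambda_i$ are the coefficients of unit-norm rank-one tensors.

If those tensors are linearly dependent, move the coefficients along a dependence. The objective is concave until a coefficient vanishes, so one term can be removed without increasing it. The infimum is therefore attained with at most $r^k$ units.

It follows that $\Omega$ is semialgebraic, and hence differentiable almost everywhere (Bochnak et al., 1998). At any point $S$ of differentiability there is $\Lambda<\infty$ such that
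$$\Omega(S+E)\ge\Omega(S)-\Lambda\|E\|\qquad\text{for all }E. \tag{18}$$
Differentiability gives this for small $E$, and $\Omega\ge0$ gives it for the rest. We identify cores with elements of $\mathcal T_0$ in the large space.

**Deleting heavy slices.** Let $W^*$ be an optimal factorization of $S$, embedded using the frames. Any minimizer $W$ satisfies $\|W\|^2\le\Omega(S)$. Define $J_m,\eta,V,V^*$ as in Step 3 of Appendix B.3. The entries of $W^*$ are bounded by $C\mu$, so
$$\|V\|^2\le\Omega(S)-K\mu^2r\eta,\qquad\|(V^*)^\perp\|^2\le\|V^*-W^*\|^2\le C\mu^2\eta .$$
The deletion changes each inner product between frame vectors by at most $\mu^2\eta$. Hence $\|P_0f_{V^*}-T\|\le C\mu^2\eta$. These constants do not depend on $K$.

**Estimating the core.** Apply Lemma 3 in the large space to each of the $r^k$ tensors $g_0=u^1_{j_1}\otimes\dots\otimes u^k_{j_k}$, with $\nu=\mu^k$.

Split the factors of $V$ into components parallel and orthogonal to the frames, writing $V=V^\parallel+V^\perp$. Terms of $f_V$ with at most one orthogonal factor lie in $\mathcal T$. The other terms from unit $i$ are bounded linear combinations of remainder terms of size $(\ell_i,C_K\mu)$. Here $\ell_i\le C$ and $\sum_i\ell_i^2\le D:=\|V^\perp\|^2$.

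For any fixed $\varepsilon$ and $K$, a large enough $C_S$ thus gives
$$|Y(f_V)-\langle g_0,f_V\rangle|\le\varepsilon\|V^\perp\|^2,$$
and likewise for $V^*$. Since $f_V=f_{V^*}$ on the sample, the core error $E=P_0f_V-T$ satisfies
$$\|E\|\le C\varepsilon D+C\mu^2\eta. \tag{19}$$

**Conclusion.** The parameters $V^\parallel$ factorize $S+E$. By (18) and (19),
$$\Omega(S)-K\mu^2r\eta\ge\|V^\parallel\|^2+D\ge\Omega(S)-C\Lambda(\varepsilon D+\mu^2\eta)+D .$$
Taking $\varepsilon$ small and $K$ large forces $D=\eta=0$. Then (19) gives $E=0$, so $f_W=T$. ∎

### C.3 Proof of Theorem 5

We combine the small-ball method (Mendelson, 2015) with fractional moments, as in non-convex compressed sensing (Chartrand and Staneva, 2008). Theorem 1 still applies, since its proof uses only inner products.

Let $b=C\sqrt L$, and let $\psi$ be the projection onto $[-b,b]$. Let $\mathcal A$ be the class of functions $\prod_m\psi(v^m(x_m))$ with unit vectors $v^m$.

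**Large projections.** The standard Gaussian operator-norm bound and a union bound give the following, with probability at least $1-n^{-2}$. For every $I\subset[n]$, every mode $m$ and every unit vector $v$,
$$\sum_{t\in I}v(x_m^{(t)})^2\le C_1(d+|I|L).$$
Take $b^2\ge2C_1L$, and let $I$ be the set of samples on which $|v|>b$. The term $C_1|I|L$ is then at most half of the left side. Consequently,
$$\hat{\mathbb E}\big[v(x_m)^2\,1\{|v(x_m)|>b\}\big]\le2C_1d/n. \tag{20}$$

**A uniform deviation bound.** Let $\varphi:\mathbb R\to[0,1]$ be $8$-Lipschitz, equal to $0$ on $[-1/8,1/8]$, and equal to $1$ outside $(-1/4,1/4)$. Let $f$ range over tensors of rank at most $Cr$, and let $g$ range over $C\sqrt r\operatorname{conv}(\mathcal A)$. We claim that, with probability at least $1-n^{-2}$,
$$\sup_{f,g}(\mathbb E-\hat{\mathbb E})\,\varphi(f+g)\le Cb^k\sqrt{rdL/n}. \tag{21}$$

Since $|g|\le C\sqrt r\,b^k$, clipping $f$ at $C\sqrt r\,b^k+1$ does not change $\varphi(f+g)$. By Warren (1968), $M$ polynomials of bounded degree in $s$ variables have at most $(CM)^s$ sign patterns. Apply this to the values of $f$ on the sample, minus thresholds on a grid of spacing $1/n$. The clipped class has a sup-norm $(1/n)$-net on the sample of log-cardinality $O(rdL)$.

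The same argument for each linear factor shows that $\mathcal A$ has Rademacher complexity at most $Cb^k\sqrt{dL/n}$. For fixed $f$, the contraction principle (Ledoux and Talagrand, 1991) bounds the Rademacher complexity of $\{\varphi(f+g)\}_g$ by $Cb^k\sqrt{rdL/n}$. By bounded differences, maximizing over the net adds at most $C\sqrt{rdL/n}$. Symmetrization and bounded differences prove (21).

**Recovery.** Let $W$ interpolate with $\|W\|\le\|W^*\|$, and put $H=f_W-T$. Theorem 1 gives
$$D:=\|W-W^\circ\|^2\le C\sqrt r\,\|H\|. \tag{22}$$
It remains to exclude $H\ne0$.

Let $Z$ be the sum of those units of $W$ that are zero in $W^\circ$ and whose factors all have norm at most one. Then $H-Z$ has rank at most $Cr$. Write $Z=\sum_i\lambda_i\prod_mv_i^m$, with unit vectors $v_i^m$ and $0\le\lambda_i\le1$. By AM–GM,
$$\sum_i\lambda_i\le D_1:=\sum_i\lambda_i^{2/k}\le\min\{D,Cr\}.$$
Define $\bar Z=\sum_i\lambda_i\prod_m\psi(v_i^m)$ and $\bar H=H-Z+\bar Z$. By (22), the function $\bar H/\|H\|$ belongs to the class in (21).

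A multilinear Gaussian form satisfies $\mathbb EH^4\le3^k\|H\|^4$, by Minkowski's inequality applied one mode at a time. The Paley–Zygmund inequality therefore gives
$$\mathbb P(|H|\ge\|H\|/2)\ge p_0:=3^{-k}/2.$$
Gaussian tails and the choice of $b$ give $\|Z-\bar Z\|\le D_1/n\le C\sqrt r\,\|H\|/n$. By Chebyshev's inequality, $\mathbb E\,\varphi(\bar H/\|H\|)\ge p_0/2$.

On the sample, $\bar H=\bar Z-Z$. For real numbers $t_1,\dots,t_k$,
$$\Big|\prod_mt_m-\prod_m\psi(t_m)\Big|^{2/k}\le\sum_mt_m^2\,1\{|t_m|>b\}.$$
Subadditivity and (20) thus give $\hat{\mathbb E}|\bar H|^{2/k}\le CD_1d/n$. By Markov's inequality, outside a fraction $p_0/4$ of the sample,
$$|\bar H|\le(CD_1d/n)^{k/2}\le CD_1d/n\le C\sqrt r\,d\,\|H\|/n\le\|H\|/8 .$$
The second inequality uses $D_1\le Cr$ and the lower bound on $n$.

Hence $\hat{\mathbb E}\,\varphi(\bar H/\|H\|)\le p_0/4$, which contradicts (21) when $n\ge CrdL^{k+1}$. So $H=0$, and (22) gives $W=W^\circ$. ∎
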